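# A size law for counting correlated memories

Claude

*Autonomous unpublished manuscript*

A neural count sketch can track $N$ unrelated stimuli with about $N$ synapses, but natural stimuli share ingredients and fall into families. Here we determine the size of the best sketch for $n$ Gaussian stimuli with arbitrary nonnegative correlations. Let $p$ be the probability that a new, independent stimulus exceeds all stored stimuli along a fixed direction. If synapses are local, and either saturate or occasionally miss an update, then counting an independent target requires $1/p$ neurons, up to a logarithmic factor, for every encoder and decoder. Threshold neurons with a nonlinear decoder match this bound up to polylogarithmic factors when the input dimension is much larger than $\log^2 n$. Under the same conditions, counting the ingredients of $k$-component mixtures of $N$ odors takes about $N^k$ neurons. For ideal analog synapses that integrate stimuli of arbitrary duration, we prove a similar lower bound when correlations are hierarchical, and show that it fails for mixtures. The proof extends the Gaussian noise stability inequality from sets to matroids.

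---

"There is something new in this soup." "That is a rose, but not one I know." Such judgments are made against a background of experiences that resemble one another. Resemblance might make memories cheaper to store, because there is less to record. It might also make them more expensive, because they interfere.

Dasgupta, Hattori and Navlakha [1], building on a model of novelty detection in the fruit fly [2], proposed a circuit that sorts stimuli into the categories "1-2-3-many". They proved that $O(N\log(1/\delta))$ neurons suffice for $N$ nearly orthogonal stimuli, with error probability $\delta$. Highly correlated stimuli were removed from their experiments. They left the detection of a new component in a familiar mixture to future work, suggesting a circuit with several counting neurons.

Here we show how far any circuit of this kind can go. For each Gaussian environment with nonnegative correlations, a single probability determines the optimal size up to polylogarithmic factors. The lower bound allows any encoder and lets the decoder inspect every synapse, so additional counting neurons cannot evade it. We then ask how much of this limit is due to the imperfection of synapses. The answer differs between hierarchies and mixtures.

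## Results

We first define the model and state the size law. We then apply it to mixtures, and finally turn to ideal synapses. Full proofs are in Supplementary Notes 1–5.

### The counting problem for correlated stimuli

**Stimuli.** Let $\Gamma$ be an $n\times n$ correlation matrix with off-diagonal entries in $[0,1)$, and let $g=(g_1,\dots,g_n)\sim\mathcal N(0,\Gamma)$. A *Gaussian stream* with matrix $\Gamma$ consists of vectors $x_1,\dots,x_n\in\mathbb R^d$ whose $d$ coordinates are independent copies of $g$. The projection of the stream onto any fixed unit vector has the law of $g$.

**Task.** Fix $\rho\in(0,1/2]$. The sketch sees, in any order, a *background* stream with matrix $\Gamma$ and up to $n$ distinct observations of a *target*. Exact repeats are allowed. It then receives a query.

The target observations and the query are jointly Gaussian in the same sense, and independent of the background. The query has correlation at least $\rho$ with each target observation. Distinct target observations have correlation in $[0,1-\rho]$. The sketch must report whether the target was presented 0, 1, 2, or at least 3 times, with success probability at least $2/3$. These are the four categories of ref. [1].

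**Circuit.** An encoder is any measurable map $z:\mathbb R^d\to\{0,1\}^m$. It may be random and may depend on $\Gamma$, but it is independent of the stimuli. Each of the $m$ neurons has one synapse. Plasticity is *local*: the state of a synapse depends only on the activations of its own neuron and on private randomness. The decoder is any function of the encoder, the query and all synaptic states.

We consider three kinds of *imperfect* synapse.

- A *saturating* synapse has a state determined by the number of activations, capped at $S$, and its private randomness. This includes both rules of ref. [1] with finite precision, bounded weights and no recovery.
- An *unreliable* synapse misses each activation independently with probability $\eta$. Its state is any random function of the number it registers, with unlimited precision.
- A *dynamic* synapse is unreliable in the same way. Its state is any $b$-bit random function of the times of its registered activations, which permits recovery and forgetting. In this case streams may contain empty time steps.

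### One probability determines the size of the circuit

Let $g_0$ be a standard normal variable independent of $g$. The *record probability* of the background is

$$p=p(\Gamma)=\Pr\Big[g_0>\max_{1\le t\le n} g_t\Big].$$

For unrelated stimuli, $p=1/(n+1)$. By Slepian's inequality, $p\ge 1/(n+1)$ for every $\Gamma$ that we consider.

**Theorem 1.** *For every $\Gamma$ and every $d$, a sketch that solves the counting task has*

$$m\ge\frac1{9Sp},\qquad m\ge\frac{\eta}{5p\ln(e/p)},\qquad\text{or}\qquad m\ge\frac{\eta}{5bp\ln(e/p)},$$

*according as its synapses are saturating, unreliable or dynamic. These bounds already hold for distinguishing count 0 from count 1.*

**Theorem 2.** *Let $n\to\infty$ and $d/\ln^2 n\to\infty$. For every $\Gamma$, a sketch with $O_\rho(p^{-1}\ln^5 n)$ linear threshold neurons and saturating synapses ($S=3$) solves the counting task with probability $1-o(1)$. It depends on $\Gamma$ only through $n$ and $p$. If activations are missed with probability $\eta\le1/2$, one more factor of $\ln n$ suffices.*

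The circuit in Theorem 2 identifies the most extreme stimulus along each of about $1/p$ random directions. Its decoder is more elaborate than a single neuron.

The law has a geometric form. Write $Q(h)=\Pr[g_0>h]$, and define

$$p^+=\inf_h\Big(Q(h)+\Pr\big[\max_t g_t\le h\big]\Big)\ \ge\ p.$$

Suppose the background consists of $K$ independent copies of a stream whose Gaussian width (expected largest projection) is $w$. If $K\to\infty$ and $\ln K=o(w^2)$, then

$$1/p=e^{(1+o(1))w^2/2}\qquad\text{and}\qquad 1/p^+=e^{(1+o(1))w^2/2}.\tag{1}$$

### Mixtures cost as much as unrelated odors

Let $u_1,\dots,u_N$ be independent standard Gaussian vectors, representing pure odors. A *$k$-mixture* is $k^{-1/2}\sum_{i\in I}u_i$, where $|I|=k$. The sketch sees an arbitrary collection of $k$-mixtures. Given $u_i$, it must report how many contained that odor, capped at 3.

**Theorem 3.** *Fix $k\ge2$ and the synaptic parameters $S,\eta,b$. With imperfect synapses, this task requires $N^k/(\ln N)^{O(k)}$ neurons. The bound holds even when the queried odor occurs in at most one mixture, all of whose other components are familiar. If $d/\ln^2N\to\infty$, then $O(N^k\ln^5N)$ threshold neurons with saturating synapses ($S=3$) suffice.*

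Thus, although only $N$ odors are present, the best sketch pays for every mixture separately, up to logarithmic factors.

### A lower bound for ideal synapses on hierarchical stimuli

An *analog sketch* has graded activities $z(x)\in\mathbb R^m$ and stores $\sum_t a_tz(x_t)$ exactly. Here $a_t>0$ is the duration of observation $t$, and the sketch must work for all real durations.

Call a Gaussian stream *hierarchical* if it can be built from single standard Gaussian vectors by two operations:

- take the union of independent streams;
- replace every $x_t$ by $\sqrt\alpha\,u+\sqrt{1-\alpha}\,x_t$, where $0<\alpha<1$ and $u$ is one new standard Gaussian vector.

This describes nested categories of any depth and shape.

**Theorem 4.** *For a hierarchical background, an analog sketch that decides with probability at least $2/3$ whether the target count is zero has $m\ge1/(3p^+)$. The same bound holds for binary neurons whose synapses record the parity of their activations, provided any subset of the background may be shown.*

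In the setting of Eq. (1), ideal synapses therefore face a lower bound with the same exponent as imperfect ones.

An analog synapse never saturates, so the argument must change. We show that the code of a new stimulus usually lies in the *span* of the stored codes. This holds in every matroid, including vectors over any field. For a matroid of rank $r$, write $\operatorname{corank}X=r-\operatorname{rk}X$.

**Theorem 5 (noise stability for matroids).** *Let $z$ be a measurable map from $\mathbb R^d$ to a finite matroid of rank $r$, and let $0<\lambda\le1$. Suppose $z$ is $\lambda$-spread: for every set $X$ of elements and a standard Gaussian $x$,*

$$\Pr[z(x)\notin\operatorname{span}X]\ge\lambda\operatorname{corank}X.$$

*Then every hierarchical stream satisfies*

$$\mathbb E\operatorname{corank}\{z(x_1),\dots,z(x_n)\}\le r\,\Pr\Big[\max_t g_t\le Q^{-1}(\lambda)\Big].$$

The inequality has no loss in the dimension or the rank. Equality holds when $r=1$ and $z$ is nonzero exactly on a half-space of measure $\lambda$.

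### Ideal synapses do help for mixtures

Hierarchy cannot be dropped from Theorem 4. The novelty filter of Kohonen and Oja [3] gives a counterexample.

**Proposition 6.** *Fix $k$ and let $d\ge4kN$. An analog sketch with $16k^2N^2$ neurons decides, with probability $1-o(1)$ as $N\to\infty$, whether a queried odor occurred in any stored $k$-mixture.*

For $k\ge3$, this is polynomially smaller than both the bound of Theorem 3 and the value of $1/p^+$ for the background used in its proof.

## Discussion

### Summary

With local, imperfect synapses, the effective number of memories in a Gaussian stream is the reciprocal of its record probability. Correlations save neurons only by making records more likely. Forming mixtures does almost nothing to raise that probability.

### Predictions and open questions

The mixture bound suggests that capacity for detecting new ingredients should be consumed by the number of distinct blends experienced. The bound is asymptotic, so this prediction is qualitative. A circuit that scales better must depart from an assumption, for example by adapting its encoder or by gating plasticity with its own output.

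Three questions remain open. We have not shown that a single read-out neuron can attain the law. We have not treated non-Gaussian stimuli. We also have no matching lower bound for perfectly reliable, unbounded counters when each observation is shown once for the same duration.

### Comparison to prior work

Earlier analyses of these circuits give sufficient sizes for a specified encoder [1,2] or rates for density estimation [4]. We know of no earlier characterization over all encoders and decoders for each correlation structure.

Isoperimetry is an established source of lower bounds for hashing [5]. Theorem 1 is a short deduction from Neeman's inequality [6], which extends results of Borell [7] and of Isaksson and Mossel [8]. Neeman's inequality also contains the rank-one case of Theorem 5. The extension to higher rank appears to be new. Its proof combines heat-flow methods for noise stability [9,10] with Fujishige's optimal base [11]. For independent observations, it reduces to the familiar argument for random sampling in matroids [12].

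Extremes of random projections have been used for furthest-neighbor search [13]. MaxSketch [14] uses them to estimate the number of clusters when within-cluster noise vanishes as the stream grows. Theorem 2 uses them to recover individual counts.

Recent work proves polynomial space lower bounds for estimating diameter in streams with deletions [15–17]. Those results concern selected hard instances, whereas Theorems 1 and 4 apply to each background in their classes. The device of hiding a vector in the span of others appears in ref. [15].

## Supplementary Note 1: The lower bound for imperfect synapses

Let $\Phi=1-Q$, let $\varphi$ be the normal density, and let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. We use the following result.

**Neeman's inequality [6].** *If $\Gamma$ has nonnegative entries and $A_1,\dots,A_n$ are measurable sets with $\gamma(A_t)=a_t$, then*

$$\Pr[x_t\in A_t\text{ for all }t]\le\Psi(a_1,\dots,a_n):=\Pr[g_t\le\Phi^{-1}(a_t)\text{ for all }t].$$

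**Lemma 7.** *Let $\gamma(A)=\lambda$, and let $C$ be the number of background observations in $A$. Then*

$$\lambda\Pr[C<S]\le eSp,\qquad \lambda\,\mathbb E\frac1{C+1}\le p\ln(e/p).$$

*Proof.* We have

$$\Psi(a_1,\dots,a_n)=\int_0^{a_1}\Pr\big[g_t\le\Phi^{-1}(a_t)\text{ for all }t\ge2\ \big|\ g_1=\Phi^{-1}(a)\big]\,da.$$

The integrand is nonincreasing because correlations are nonnegative. Hence $\Psi$ is concave in each argument separately.

Fix $0<\theta\le1$. Independently for each $t$, let $A_t$ be the complement of $A$ with probability $\theta$, and $\mathbb R^d$ otherwise. Apply Neeman's inequality, and then Jensen's inequality one argument at a time:

$$\mathbb E(1-\theta)^C\le\Psi(1-\theta\lambda,\dots,1-\theta\lambda)=\Pr[\max_t g_t\le h],\qquad Q(h)=\theta\lambda.$$

Since $Q(h)\Pr[\max_t g_t\le h]=\Pr[g_0>h\ge\max_t g_t]\le p$, we obtain

$$\lambda\,\mathbb E(1-\theta)^C\le\min(1,p/\theta).$$

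For the first claim, take $\theta=1/S$ and use $(1-1/S)^{S-1}\ge1/e$. For the second, integrate over $\theta\in(0,1]$. ∎

**Proof of Theorem 1.** Let the query $y$ be an independent standard Gaussian vector. In scenario 0, only the background is stored. In scenario 1, $y$ is also stored once. Give the decoder all these vectors and the encoder. Success in both scenarios requires total variation distance at least $1/3$ between its two views.

Let $C_j$ be the number of background activations of neuron $j$. Given the encoder, $z_j(y)$ is independent of $C_j$. We apply Lemma 7 to the set on which neuron $j$ fires.

*Saturating synapses.* Using the same private randomness, the states agree unless some $j$ has $z_j(y)=1$ and $C_j<S$. Thus $meSp\ge1/3$, which gives the first bound.

*Unreliable synapses.* Given the encoder and the vectors, the registered counts are independent. If $z_j(y)=1$, their laws in the two scenarios are $\mathrm{Bin}(C_j,1-\eta)$ and $\mathrm{Bin}(C_j+1,1-\eta)$. The likelihood ratio at $c$ is

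$$\frac{C_j+1-c}{\eta(C_j+1)}.$$

Its variance under the second law is $(1-\eta)/(\eta(C_j+1))$, and this bounds the Kullback–Leibler divergence. Summing over $j$ and averaging, the divergence between the views is at most $mp\ln(e/p)/\eta$. Pinsker's inequality requires it to be at least $2/9$.

*Dynamic synapses.* Order the $n+1$ vectors uniformly at random, leave the slot of $y$ empty in scenario 0, and reveal the order. The synapses are again conditionally independent.

Suppose $z_j(y)=1$, and fix the set of $C_j+1$ activation times of neuron $j$ in scenario 1. Let $R_i$ indicate that the $i$th activation is registered, and let $W$ be the final state. Independence of the $R_i$ gives $\sum_iI(R_i;W)\le b\ln2$. Also,

$$\eta\,\mathrm{KL}\big(\mathcal L(W\mid R_i=0)\,\|\,\mathcal L(W)\big)\le I(R_i;W).$$

Scenario 0 has the law obtained by conditioning on $R_i=0$ at the slot of $y$. That slot is uniform among the activation times. The average divergence for this synapse is therefore at most $b/(\eta(C_j+1))$, and we finish as before. ∎

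Adding further observations to both scenarios can only increase the $C_j$. The proof remains valid even if those observations are correlated with $y$, and even if the decoder is also given the components from which $y$ was formed.

## Supplementary Note 2: The matching circuit

**Lemma 8.** *Consider a Gaussian stream with at most $n$ distinct observations and a jointly Gaussian query $q$. Let $Y$ be the set of observations whose correlation with $q$ is at least $\rho$. Assume that:*

1. *every other observation is uncorrelated with $q$;*
2. *each member of $Y$ has correlation at most $1-\rho$ with every other observation;*
3. *for some $p_*\ge n^{-2}$ and every $W\subsetneq Y$ with $|W|\le2$, we have $\Pr[\arg\max_t g_t\in Y\setminus W]\ge p_*$.*

*If $d/\ln^2n\to\infty$, then $O_\rho(p_*^{-1}\ln^5n)$ threshold neurons with $S=3$ count the presentations of members of $Y$, capped at 3, with probability $1-o(1)$.*

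*Proof.* **Encoding.** Set

$$T=4\sqrt{\ln n},\qquad \epsilon=\frac{\rho}{5T^2},\qquad L=\lceil C_\rho\ln n\rceil,\qquad D=\lceil p_*^{-1}\ln n\rceil,$$

where $C_\rho$ is a sufficiently large constant. Let $e_1,\dots,e_L$ be the first $L$ coordinate vectors. Draw independent uniform unit vectors $\omega_1,\dots,\omega_D$ in the remaining $d-L$ coordinates.

For each $j\le D$, each $v\in\{0,\pm\epsilon e_1,\dots,\pm\epsilon e_L\}$ and each $\theta\in\epsilon^2\mathbb Z\cap[-T-1,T+1]$, include a neuron that fires when $\langle\omega_j+v,x\rangle>\theta$. Its synapse stores its activation count, capped at 3. There are $O(DLT/\epsilon^2)=O_\rho(p_*^{-1}\ln^5n)$ neurons.

Let $\sigma(x)$ be the first $L$ coordinates of $x$, divided by $\sqrt L$. Gaussian tail bounds and Bernstein's inequality show that, with probability $1-o(1)$:

- all $|\langle\omega_j,x_t\rangle|$ and $|\langle e_i,x_t\rangle|$ are at most $T$;
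- for all $x,x'$ among the observations and the query, including $x=x'$, the inner product $\langle\sigma(x),\sigma(x')\rangle$ is within $\rho/10$ of their correlation.

We decode on this event.

**Decoding.** Let $\theta_j(v)$ be the largest threshold whose neuron has fired for the pair $(j,v)$. Then

$$\theta_j(v)<\max_t\langle\omega_j+v,x_t\rangle\le\theta_j(v)+\epsilon^2.$$

Call $x$ a *winner* for $j$ if $\langle\omega_j,x\rangle>\theta_j(0)$. Every winner satisfies $-c_{ji}^-\le\langle e_i,x\rangle\le c_{ji}^+$, where

$$c_{ji}^\pm=\big(\theta_j(\pm\epsilon e_i)+\epsilon^2-\theta_j(0)\big)/\epsilon.$$

Call $j$ *sharp* if $c_{ji}^++c_{ji}^-\le4\epsilon$ for all $i$. In that case $c_j=(c_{ji}^+)_i/\sqrt L$ is within $4\epsilon$ of $\sigma(x)$ for every winner $x$. Accept $j$ if it is sharp and $\langle c_j,\sigma(q)\rangle\ge\rho/2$.

For large $n$, assumption 1 shows that a sharp direction is accepted exactly when its winners lie in $Y$. By assumption 2, distinct members of $Y$ satisfy $\|\sigma(y)-\sigma(y')\|^2\ge1.6\rho$. So an accepted direction has exactly one winner, and two accepted directions have the same winner exactly when $\|c_j-c_{j'}\|\le8\epsilon$.

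The synapse indexed by $(j,0,\theta_j(0))$ gives the capped multiplicity of that winner. Sum these values over distinct accepted winners, and cap the sum at 3. The result is correct whenever $\min(3,|Y|)$ distinct members of $Y$ are found. It remains to show that they are, when $Y\neq\emptyset$.

**A lead makes a direction sharp.** Say that $y$ *leads* if its projection exceeds every other by at least $\rho/(2T)$. This margin is larger than $2\epsilon T$. If $y$ leads along $\omega_j$, it therefore attains the maximum for every $v$, and

$$\theta_j(\epsilon e_i)+\theta_j(-\epsilon e_i)<2\langle\omega_j,y\rangle\le2\theta_j(0)+2\epsilon^2.$$

Thus $j$ is sharp.

**Leads are frequent.** Write $g_t=\langle\xi,a_t\rangle$, with $\xi$ standard Gaussian and $a_t$ unit vectors. For $y\in Y$, consider the set of $\xi$ on which $g_y=\max_t g_t\le T$. Translate it by $a_y/(2T)$. By assumption 2, $y$ leads on the translated set. The Gaussian density is multiplied by at least $\exp(-1/2-1/(8T^2))\ge1/2$.

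Let $\pi_y$ be the probability that $y$ leads. For each $W$ in assumption 3, we conclude that

$$\sum_{y\in Y\setminus W}\pi_y\ge\tfrac12\big(p_*-nQ(T)\big)\ge p_*/3.\tag{2}$$

Divide $Y$ into $\min(3,|Y|)$ classes by placing each member in turn into a class of currently smallest $\pi$-mass. Let $\mu$ be the final mass of a lightest class, and let $W$ consist of the last members of the other classes. After deleting $W$, every class has mass at most $\mu$. Equation (2) gives $\mu\ge p_*/9$.

**Each class is found.** Fix a class, of mass $\mu'\ge p_*/9$. Let $Z$ count the directions along which one of its members leads. Then $\mathbb EZ=D\mu'\to\infty$.

Given $\tau=\langle\omega_j,\omega_{j'}\rangle$, the two projected streams are $\tau$-correlated copies of $g$. Gaussian hypercontractivity [18] states that two such copies both lie in an event of probability $\mu'$ with probability at most $(\mu')^{2/(1+|\tau|)}$. This is at most $(\mu')^2e^{O(|\tau|\ln n)}$.

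Since $\tau\sqrt{d-L}$ is subgaussian and $d/\ln^2n\to\infty$, the exponential has mean $1+o(1)$. Hence $\operatorname{Var}Z=o((\mathbb EZ)^2)$, and $Z>0$ with probability $1-o(1)$. A union bound over the classes completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 8, with $2n$ in place of $n$ and $Y$ the target observations. Only assumption 3 needs checking. Choose $y\in Y\setminus W$ and put $s_0=\sqrt{2/\rho}$. Given $g_y=s\ge s_0$, each member of $W$ has projection at least $s$ with probability at most $Q(s\sqrt{\rho/2})\le Q(1)<1/4$. The background maximum $M$ is independent of these variables, so

$$\Pr[\arg\max_tg_t\in Y\setminus W]\ge\tfrac12\,\mathbb E\,Q(\max(M,s_0))\ge\tfrac12Q(s_0)\,p.$$

If activations can be missed, make $O(\ln n)$ copies of each neuron and take the largest stored value. Each copy holds the correct capped count with probability at least $1/8$, and never exceeds it. A union bound recovers all counts. ∎

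## Supplementary Note 3: Width and mixtures

**Proof of Eq. (1).** By Gaussian concentration, the maximum of one copy deviates from $w$ by $s$ in a given direction with probability at most $e^{-s^2/2}$. Taking $h=w\sqrt K/(1+\sqrt K)$ gives

$$p\le p^+\le e^{-h^2/2}+e^{-K(w-h)^2/2}=2e^{-h^2/2}.$$

A union bound over the copies gives $p\ge\frac12Q\big(w+\sqrt{2\ln(2K)}\big)$. Both bounds equal $e^{-(1+o(1))w^2/2}$. ∎

**Proof of Theorem 3.** Set aside $k$ odors, let $y$ be their mixture, and query one of them. From the other odors, form $k$ disjoint groups of size $N'=\lfloor N/k\rfloor-1$. The background contains every mixture with one odor from each group.

Its maximum projection is $k^{-1/2}\sum_{l=1}^kM_l$, where each $M_l$ is the maximum of $N'$ independent standard normal variables. Choose $h$ with $Q(h)=(k\ln N)/N'$. Then $\Pr[M_l\le h]\le N^{-k}$, and $e^{-h^2/2}=O(hQ(h))=O(N^{-1}\ln^{3/2}N)$. Consequently,

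$$p\le p^+\le Q(\sqrt k\,h)+kN^{-k}=O\big(N^{-k}\ln^{3k/2}N\big).$$

The proof of Theorem 1 gives the lower bound. By the remark after that proof, we may add mixtures that make the other $k-1$ components of $y$ familiar.

For the upper bound, each of the $n=\binom Nk$ possible mixtures has the largest projection among them with probability $1/n$. Deleting other mixtures can only increase this probability. Lemma 8 applies with $p_*=1/n$ and $\rho=1/k$. ∎

## Supplementary Note 4: Noise stability for matroids

### A canonical decomposition

Consider a loopless matroid of rank $r$ on a finite set $E$. Its base polytope is

$$\mathcal B=\{b\in\mathbb R_{\ge0}^E: b(X)\le\operatorname{rk}X\text{ for all }X,\ b(E)=r\},$$

where $b(X)=\sum_{e\in X}b_e$. For a strictly positive vector $\nu$, let $b\in\mathcal B$ maximize $\sum_e\nu_e\ln b_e$. The maximizer is positive, unique and continuous in $\nu$. Call $\ell_e=\nu_e/b_e$ the *level* of $e$, and call $X$ *tight* if $b(X)=\operatorname{rk}X$. Parts (a) and (b) below are standard properties of Fujishige's base [11].

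**Lemma 9.**

*(a) Every set $\{e:\ell_e\ge c\}$ is tight.*

*(b) If $b'\in\mathcal B$ is positive, and $J$ is convex and differentiable on an interval containing all the ratios below, then*

$$\sum_eb_eJ(\nu_e/b_e)\le\sum_eb'_eJ(\nu_e/b'_e).$$

*(c) There is a partition of $E$ into blocks $B$ such that $r_B=b(B)$ is a positive integer and $\ell_e=\nu(B)/r_B$ on $B$. For all $\nu'$ sufficiently near $\nu$, the vector given by $b'_e=r_B\nu'_e/\nu'(B)$ for $e\in B$ lies in $\mathcal B$.*

*Proof.* List the distinct levels as $\ell^{(1)}>\dots>\ell^{(k)}$, and let $T_i=\{e:\ell_e\ge\ell^{(i)}\}$. For any function $\psi$ and any $b'\in\mathcal B$, summation by parts gives

$$\sum_e(b'_e-b_e)\psi(\ell_e)=\sum_{i<k}\big(b'(T_i)-b(T_i)\big)\big(\psi(\ell^{(i)})-\psi(\ell^{(i+1)})\big).\tag{3}$$

(a) For $\psi(\ell)=\ell$, optimality of $b$ makes the left side nonpositive. Let $b'$ be the indicator of a basis built greedily along the $T_i$, so that $b'(T_i)=\operatorname{rk}T_i$. Every term on the right is nonnegative, so every term vanishes.

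(b) By the tangent inequality for $J$, the right side of the claim minus the left side is at least the expression in Eq. (3) with $\psi(\ell)=J(\ell)-\ell J'(\ell)$. This $\psi$ is nonincreasing. By (a), both factors in every term on the right of Eq. (3) are nonpositive.

(c) Submodularity implies that tight sets are closed under union and intersection. Put two elements in the same block if no tight set separates them. By (a), levels are constant on blocks.

For a block $B$, let $T$ be the smallest tight set containing it, and let $T'$ be the union of the tight subsets of $T$ that miss it. Then $B=T\setminus T'$, so $b(B)=\operatorname{rk}T-\operatorname{rk}T'$ is an integer. The vector $b'$ agrees with $b$ on every union of blocks, and hence on every tight set. The other constraints are strict at $b$, so they persist nearby. ∎

### Proof of Theorem 5

We induct on the construction of the stream, proving the statement for all matroids, maps and values of $\lambda$ at once.

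**One observation.** The expected corank is $r-\Pr[z(x)\notin\operatorname{span}\emptyset]\le r(1-\lambda)$, as required.

**Independent union.** Condition on the first stream and contract its elements. The map $z$ remains $\lambda$-spread in the contracted matroid, whose rank is the corank of the first stream. Apply the induction hypothesis to the second stream, and then to the first. The two probabilities multiply, as they do for the maximum of two independent families.

**A shared component.** Let $x_t=\sqrt\alpha\,u+\sqrt{1-\alpha}\,x'_t$, where the theorem holds for $(x'_t)$, whose projections are $(g'_t)$.

Let $E$ consist of the non-loop elements taken with positive probability. It has rank $r$, because $z$ is spread. The claim is trivial if $r=0$, or if $r=1$ and $z(x)\in E$ almost surely. Exclude these cases.

For $0\le s\le\alpha$ and $v\in\mathbb R^d$, define

$$\nu_{s,v}(e)=\Pr\big[z(v+\sqrt{1-s}\,x)=e\big],\qquad e\in E.$$

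This vector is strictly positive and smooth in $(s,v)$. Its levels lie in $(0,1)$: by Lemma 9(c), a level of 1 would require a block with $r_B=1$ and full probability, which we have excluded. Define

$$J_s(\beta)=\Pr\left[\max_t\frac{\sqrt{\alpha-s}\,g_0+\sqrt{1-\alpha}\,g'_t}{\sqrt{1-s}}\le Q^{-1}(\beta)\right],\qquad U(s,v)=\sum_eb_eJ_s(\ell_e),$$

where $b$ and $\ell$ are computed from $\nu_{s,v}$. The function $U$ is bounded and continuous. The theorem follows from the chain

$$\mathbb E\operatorname{corank}\{z(x_t)\}\le\mathbb E\,U(\alpha,\sqrt\alpha\,u)\le U(0,0)\le rJ_0(\lambda).\tag{4}$$

*The last inequality.* For $\nu=\nu_{0,0}$, let $B$ be the set of elements of lowest level. Its complement is tight, so the spread condition gives $\nu(B)\ge\lambda\operatorname{corank}(E\setminus B)=\lambda b(B)$. All levels are therefore at least $\lambda$. Now use that $J_0$ is nonincreasing.

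*The first inequality.* Fix $u$, and take the sets $T_i$ for $\nu=\nu_{\alpha,\sqrt\alpha u}$, with $T_0=\emptyset$. Let $\mathcal M_i$ be the matroid with rank function

$$\operatorname{rk}_iX=\operatorname{rk}\big(T_{i-1}\cup(X\cap T_i)\big)-\operatorname{rk}T_{i-1}.$$

Its rank is $r_i=b(T_i\setminus T_{i-1})$. Submodularity gives $\operatorname{rk}(X\cap T_i)-\operatorname{rk}(X\cap T_{i-1})\ge\operatorname{rk}_iX$. Summing, the corank of $X$ is at most the sum of its coranks in the $\mathcal M_i$.

Suppose $X$ has corank $c$ in $\mathcal M_i$, and let $C$ be the part of $T_i\setminus T_{i-1}$ that it spans there. Then

$$b(C)\le\operatorname{rk}(T_{i-1}\cup C)-b(T_{i-1})\le r_i-c.$$

The unspanned elements thus have $\nu$-mass at least $\ell^{(i)}c$. So $x\mapsto z(\sqrt\alpha u+\sqrt{1-\alpha}\,x)$ is $\ell^{(i)}$-spread in $\mathcal M_i$. By induction, the expected corank given $u$ is at most $\sum_ir_iJ_\alpha(\ell^{(i)})=U(\alpha,\sqrt\alpha u)$.

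*The middle inequality.* Let $\mathcal H=\partial_s+\frac12\Delta$ and $\mathcal I(\beta)=\varphi(Q^{-1}(\beta))$. We need three facts for $s<\alpha$.

First, $J_s$ is convex. For standard normal variables $G_t$ with correlations $\kappa_{lt}<1$, the density of their maximum at $h$ is

$$\varphi(h)\sum_t\Pr\big[G_l-\kappa_{lt}G_t\le(1-\kappa_{lt})h\text{ for all }l\ne t\big].$$

The sum is nondecreasing in $h$. For the variables defining $J_s$, it equals $-J_s'(Q(h))$, so $J'_s$ is nondecreasing.

Second, let $\beta(s,a)=\Phi(a/\sqrt{1-s})$ for $a\in\mathbb R$. Both this function and

$$J_s(\beta(s,a))=\Pr\big[a+\sqrt{\alpha-s}\,g_0+\sqrt{1-\alpha}\max_tg'_t\le0\big]$$

are smooth solutions of $(\partial_s+\frac12\partial_a^2)f=0$. The chain rule gives

$$\partial_sJ_s(\beta)+\frac{\mathcal I(\beta)^2}{2(1-s)}J_s''(\beta)=0.\tag{5}$$

Third, let $\beta(s,v)=\mathbb Ef(v+\sqrt{1-s}\,x)$, where $0\le f\le1$ and $0<\beta<1$. Then $\mathcal H\beta=0$, and we have the Bakry–Ledoux bound [19]

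$$\|\nabla\beta\|\le\mathcal I(\beta)/\sqrt{1-s}.$$

Indeed, the derivative along a unit vector $\omega$ is $\mathbb E[\langle\omega,x\rangle f]/\sqrt{1-s}$. Among $[0,1]$-valued functions of mean $\beta$, this is maximized by the indicator of $\{\langle\omega,x\rangle>Q^{-1}(\beta)\}$.

Combining the three facts, every such $\beta(s,v)$ satisfies

$$\mathcal H\big[J_s(\beta(s,v))\big]=\partial_sJ_s+\tfrac12J_s''\,\|\nabla\beta\|^2\le0.\tag{6}$$

Fix $(s_0,v_0)$ with $s_0<\alpha$, and freeze the blocks of Lemma 9(c) at that point. Define

$$\widetilde U(s,v)=\sum_Br_B\,J_s\big(\nu_{s,v}(B)/r_B\big).$$

By Lemma 9(b,c), $\widetilde U\ge U$ nearby, with equality at $(s_0,v_0)$. Since each $r_B$ is at least 1, the function $f=\mathbf 1[z\in B]/r_B$ takes values in $[0,1]$. Equation (6) gives $\mathcal H\widetilde U\le0$.

Finally, let $V(s,v)=\mathbb E\,U(\alpha,v+\sqrt{\alpha-s}\,x)$. It is bounded and continuous, and $\mathcal HV=0$ for $s<\alpha$. For $\delta>0$, consider

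$$F=U-V+\delta\big(\|v\|^2+(d+1)(\alpha-s)\big).$$

This function is nonnegative at $s=\alpha$ and tends to infinity with $\|v\|$. If it is negative anywhere, it attains its minimum at some $(s_0,v_0)$ with $s_0<\alpha$.

Replace $U$ by the corresponding $\widetilde U$. The resulting smooth function $\widetilde F$ has a local minimum at the same point. There $\partial_s\widetilde F\ge0$ and $\Delta\widetilde F\ge0$, whereas $\mathcal H\widetilde F\le-\delta$. This is a contradiction.

Hence $F\ge0$. Letting $\delta\to0$ gives $U(0,0)\ge V(0,0)$, which completes Eq. (4). ∎

## Supplementary Note 5: Analog sketches

**Lemma 10.** *Let $z$ be a measurable map into $\mathbb R^m$ or $\mathbb F_2^m$. For a hierarchical stream and an independent standard Gaussian $y$,*

$$\Pr\big[z(y)\notin\operatorname{span}\{z(x_1),\dots,z(x_n)\}\big]\le mp^+.$$

*Proof.* First suppose $z$ has finite range $E$, and let $\mu$ be the law of $z(y)$. Fix $h$, put $\lambda=Q(h)$, and choose $A\subseteq E$ to maximize $\mu(A)-\lambda\operatorname{rk}A$.

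Comparison with $E$ gives $\mu(A)\ge1-\lambda m$. Comparison with any $C\subseteq A$ gives $\mu(A\setminus C)\ge\lambda(\operatorname{rk}A-\operatorname{rk}C)$. So $z$ is $\lambda$-spread in the matroid with rank function $X\mapsto\operatorname{rk}(X\cap A)$. By Theorem 5, the stream fails to span $A$ with probability at most $m\Pr[\max_tg_t\le h]$. Add the probability that $z(y)\notin A$, and optimize over $h$.

For general $z$, partition $\mathbb R^d$ into finitely many cells of positive measure. In each cell, choose an independent representative from $\gamma$ conditioned on that cell. Replace every vector by the representative of its cell. The finite case applies for each choice of representatives.

A hierarchical correlation matrix is nonsingular, so $(x_1,\dots,x_n,y)$ has a density with respect to $\gamma^{n+1}$. On products of distinct cells, the density of the replaced tuple is the cellwise average of this density. Take refining partitions that generate the Borel sets. The averages converge in $L^1$, and the probability that two vectors share a cell tends to zero. The replaced tuple thus converges in total variation to the original, and the bound passes to the limit. ∎

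**Proof of Theorem 4.** Use the two scenarios of Note 1. Give $y$ duration 1, and give the background observations independent durations uniform on $(0,R)$.

Condition on the encoder and the vectors. If $z(y)=\sum_tc_tz(x_t)$, then storing $y$ has the same effect as shifting the background durations by $(c_t)$. This changes their law by at most $\sum_t|c_t|/R$ in total variation. By Lemma 10 and dominated convergence, the distance between the decoder's views is at most $mp^++o(1)$ as $R\to\infty$. It must be at least $1/3$.

For parity synapses, show each background observation independently with probability $1/2$. The state is then uniform on the $\mathbb F_2$-span of their codes. Adding a vector from that span leaves its law unchanged, so Lemma 10 gives the same bound. ∎

**Proof of Proposition 6.** Keep the first $4kN$ coordinates and let $z(x)=xx^{\mathsf T}$. For any positive durations, the range of the stored matrix is the span of the stored mixtures, which has dimension at most $N$. Let $P$ be the orthogonal projection onto it.

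If the queried odor $u$ occurred in no mixture, it is independent of $P$, and $\|Pu\|^2\le2N$ with probability $1-o(1)$. If it occurred in a mixture $x$, then with probability $1-o(1)$,

$$\|Pu\|^2\ge\langle u,x\rangle^2/\|x\|^2=(4+o(1))N.$$

The decoder compares $\|Pu\|^2$ with $3N$. ∎

## References

1. Dasgupta, S., Hattori, D. & Navlakha, S. A neural theory for counting memories. *Nat. Commun.* **13**, 5961 (2022).
2. Dasgupta, S., Sheehan, T. C., Stevens, C. F. & Navlakha, S. A neural data structure for novelty detection. *Proc. Natl Acad. Sci. USA* **115**, 13093–13098 (2018).
3. Kohonen, T. & Oja, E. Fast adaptive formation of orthogonalizing filters and associative memory in recurrent networks of neuron-like elements. *Biol. Cybern.* **21**, 85–95 (1976).
4. Sinha, K. & Tosh, C. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175 (2026).
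5. Motwani, R., Naor, A. & Panigrahy, R. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.* **21**, 930–935 (2007).
6. Neeman, J. A multidimensional version of noise stability. *Electron. Commun. Probab.* **19** (2014). arXiv:1307.8082.
7. Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* **70**, 1–13 (1985).
8. Isaksson, M. & Mossel, E. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.* **189**, 347–396 (2012).
9. Mossel, E. & Neeman, J. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* **17**, 433–482 (2015).
10. Eldan, R. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* **201**, 561–624 (2015).
11. Fujishige, S. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* **5**, 186–196 (1980).
12. Karger, D. R. Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.* **82**, 41–81 (1998).
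13. Indyk, P. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. In *Proc. SODA* (2003).
14. Tsikouras, N., Caramanis, C. & Tzamos, C. MaxSketch: robust distinct counting in streams via random projections. arXiv:2605.15571 (2026).
15. Khanna, S., Padaki, A., Singal, K. & Waingarten, E. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918 (2025).
16. Padaki, A., Singal, K. & Waingarten, E. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089 (2026).
17. Giliberti, J. & Hajiaghayi, M. On Euclidean diameter in dynamic streams. arXiv:2611.33139 (2026).
18. O'Donnell, R. *Analysis of Boolean Functions*, Chapters 9–11 (Cambridge Univ. Press, 2014).
19. Bakry, D. & Ledoux, M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123**, 259–281 (1996).
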